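# The memory threshold for dense minimum-cost flow in $n^{2+o(1)}$ word operations is $n^{1\pm o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to subpolynomial factors, the working memory needed to compute a minimum-cost flow in almost-quadratic time. The graph has $n$ vertices, at most one arc per ordered pair, and polynomially bounded integer data. The input is read-only and the output is append-only. A randomized algorithm with time $T$ and $S$ bits of memory must satisfy $TS^2=\Omega(n^4)$ whenever $\log_2 n\le S\le c_1n$, for a constant $c_1>0$. We prove related tradeoffs for transportation and assignment. Conversely, a randomized algorithm solves all three problems exactly in $n^{2+o(1)}$ word operations and $n^{1+o(1)}$ words.

## 1 Main result

**Theorem 1.1.** *There is a constant $c_1>0$ such that the following holds for large even $n$. Consider a randomized algorithm with read-only input, append-only output, $S\ge\log_2n$ bits of working memory, and at most $T$ steps. Suppose it outputs an optimal solution with probability at least $1/2$ on every $n$-vertex instance of the stated class.*

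- *(a) For minimum-cost flow with at most one arc per ordered pair, costs in $\{0,1,2,3\}$, and integer capacities and demands of absolute value at most $n^2$, if $S\le c_1n$ then*
$$TS^2=\Omega(n^4).$$
- *(b) For transportation with costs in $\{0,1,2\}$ and integer supplies and demands at most $n^3$, if $S\le c_1n$ then*
$$TS=\Omega(n^3).$$
- *(c) For minimum-cost perfect matching in $K_{n/2,n/2}$ with costs in $\{0,1,2\}$, if $S\le n/\log^4n$ then*
$$T^2S=\Omega(n^5/\log^4n).$$

**Theorem 1.2.** *Fix $C,c_0>0$. Consider directed graphs on $n$ vertices with at most one arc per ordered pair, whose lower capacities, upper capacities, costs, and demands are integers in $[-n^C,n^C]$. A randomized word-RAM algorithm with read-only input and append-only output uses*
$$n^{2+o(1)}\text{ word operations}\qquad\text{and}\qquad n^{1+o(1)}\text{ words of working memory}$$
*on every random tape. With probability at least $1-n^{-c_0}$ it outputs an optimal integral flow with an integer dual certificate, or a certificate of infeasibility. Otherwise it outputs* FAIL.

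**Corollary 1.3.** *In this model, for each of the three problems with polynomially bounded integer data, randomized time $n^{2+o(1)}$ is attainable with $n^{1+o(1)}$ words and requires $n^{1-o(1)}$ words.*

Stepin [Ste26] solves the problem of Theorem 1.2 in $\ddot O(n^2\log n)$ word operations, using $\Omega(n^2)$ mutable words. That running time is within a factor $\ddot O(\log n)$ of the input size, so memory is where a polynomial improvement is possible. Corollary 1.3 gives its extent: a factor $n^{1-o(1)}$ can be saved, and no larger power of $n$.

The results have three limits. The algorithm is slower than that of [Ste26] by a factor $n^{o(1)}$. The lower bounds do not restrict algorithms with more than linear memory. We do not claim that the tradeoffs are tight below the threshold.

### 1.1 Subpolynomial factors and constants

As in [Ste26], $\ddot O(\cdot)$ suppresses powers of $\log\log n$. At time $\ddot O(n^2\log n)$, Theorem 1.1 requires $n/\ddot O(\sqrt{\log n})$ bits for flow and $n/\ddot O(\log^6n)$ bits for matching.

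We write $\widetilde O(\cdot)$ to suppress powers of $\log n$. Constants in the algorithm may depend on $C$ and $c_0$. Throughout, $n$ exceeds a constant; smaller inputs are solved directly.

### 1.2 Machine model

The input consists of a demand array and arrays indexed by ordered vertex pairs. A step reads at most one entry and may use fresh random bits. The arcs with nonzero flow are written, with their values, to a stream in any order. The stream cannot be read or retracted.

An algorithm uses $S$ bits if it has at most $2^S$ configurations at any time. The lower bounds allow unlimited computation between reads. A word RAM with $O(\log n)$-bit words that touches $W$ cells of a polynomial address space has $S=O(W\log n)$.

The only graph algorithm we import is [vdBCP+23, Theorem 1.1]. It deterministically computes an integral minimum-cost flow on $m$ arcs, with integer capacities and demands at most $U$ and integer costs at most $C'$, in $m^{1+o(1)}\log U\log C'$ time. We use it for maximum flow on $n^{1+o(1)}$ arcs with numbers of polylogarithmic length. Keeping its cells in a balanced search tree bounds its memory by $n^{1+o(1)}$.

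### 1.3 The two constructions and earlier work

**Earlier algorithms.** Minimum-cost flow is solvable in $\widetilde O(m+n^{1.5})$ time [vdBLL+21], in $n^{2+o(1)}$ time combinatorially [HJS26], and in $\widetilde O(m+n)$ expected time [Wic26]. These algorithms keep state for every arc.

Known small-memory algorithms are polynomially slower on dense graphs. The Hungarian method uses $O(n)$ words and $O(n^3)$ time. The streaming algorithm of van den Brand, Song and Weng [vdBSW26] uses $\widetilde O(n^{1.5})$ memory and $\widetilde O(\sqrt n)$ passes, which amounts to $\widetilde O(n^{2.5})$ reads. For unweighted bipartite matching, [AJJ+22] uses $\widetilde O(n)$ memory and $n^{3/4+o(1)}$ passes.

**The hard instances.** We use the block method of Borodin and Cook [BC82]. Certain output arcs certify that large parts of the cost matrix contain no cheap entry. This way of using zeros, together with a sparse random incidence pattern, comes from tradeoffs for Boolean products [Abr90, KŠdW07]. Here we force such certificates into every optimal flow.

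**The algorithm.** We improve a smoothed dual objective by shifting the potentials on one side of a cut, as in the dual method of [vdBCK+24]. From [Ste26] we take restartable attempts, the artificial root, and rounding by a common shift. Overlapping cluster splits follow Chuzhoy [Chu21]. Raising weights across a bottleneck is related to congestion balancing [BPS20]. The sample is organized by the logarithmic method [BS80], and the union bound over transcripts is a form of the computation-paths argument [BJWY22].

### 1.4 Where the $n^2$ words go

An arc needs a smoothing width and an approximate reduced cost. Both are recomputed from $O(n\log n)$ cluster memberships. When a vertex moves within a cluster, we reread its row and column. An attempt does this $n^{1+o(1)}$ times.

Cuts are chosen on a sample of $n^{1+o(1)}$ arcs, and these choices determine which sampled arcs survive. The sample therefore need not remain a sparsifier. Section 7 bounds its underestimates in total, and shows that its overestimates waste few rounds.

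Sections 2 and 3 contain the lower-bound constructions. Sections 4–9 give the algorithm, and Section 10 completes the proofs.

## 2 Customers and hidden depots

A customer is *stranded* if all of its depots are closed. We show that naming many stranded customers takes almost quadratically many reads. The symbols of this section and the next are used only for Theorem 1.1.

### 2.1 The incidence pattern

Take $S$ to be an integer, and put
$$N=\lfloor n/10\rfloor,\quad k=500S,\quad a=\lceil\log_2(eN/k)\rceil,\quad h=ka,\quad \Delta=3a,\quad d=2\lfloor N/(2h)\rfloor .$$
For small $c_1$ we have $h\le N/4$ and $N/2\le hd\le N$. There are $h$ *depots*, each owning $d$ *ports*, and there are $N_c$ *customers*.

**Lemma 2.1.** *For $k\le N_c\le N$, each customer can be given at most $\Delta$ depots so that any $k$ customers together have more than $h/2$ depots. If $N_c\ge k\log_2n$, we may also require that every depot have at most $18N_c/k$ customers.*

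*Proof.* Each customer draws $\Delta$ independent uniform depots. The first property fails with probability at most $\binom Nk2^h2^{-\Delta k}\le2^{-h}$. A depot is drawn $3N_c/k$ times in expectation. By Chernoff's bound, it is drawn six times as often with probability at most $2^{-18N_c/k}\le n^{-18}$. □

### 2.2 Two ways to hide a depot

There are also *feeders*. The hidden part of the input says which feeder–port pairs are *cheap*.

**Sparse hiding.** Use $N$ feeders and $N_c=N$. Each pair is cheap independently with probability $1/(8\Delta Nd)$. A depot is *open* if one of its ports lies in a cheap pair, and *closed* otherwise.

**Majority hiding.** Assume $S\le n/\log^4n$, so $d=\Omega(\log^3n)$. Put
$$\eta=2\sqrt{(\ln n)/d},\qquad q=2(\ln n)/N,\qquad N_c=\lfloor k\eta d/36\rfloor .$$
Lemma 2.1 applies with at most $\eta d/2$ customers per depot. Use $n/2-hd/2\ge2N$ feeders.

Each depot is open independently with probability $1/(8\Delta)$. Its ports are independently *live*, with probability $1/2+\eta$ if it is open and $1/2-\eta$ if it is closed. Each feeder–port pair is independently *marked* with probability $q$. A pair is cheap if it is marked and its port is live.

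**Good outcomes.** An outcome is *good* if at least $N_c/2$ customers are stranded. Under majority hiding we also require the following.

- Open depots have at least $(1+\eta)d/2$ live ports.
- Closed depots have at most $d/2$ live ports.
- The ports can be matched to distinct feeders through marked pairs.

An outcome is good with probability at least $2/3$. Indeed, a customer is stranded with probability at least $7/8$, so the first requirement holds with probability at least $3/4$. Hoeffding's inequality gives the counts except with probability $2h/n^2$. Greedy matching fails at a given port with probability at most $(1-q)^N\le n^{-2}$.

### 2.3 Naming stranded customers

**Lemma 2.2.** *Consider a decision tree that asks whether at most $t$ pairs are cheap and then names $k$ distinct customers. All of them are stranded with probability at most $3e^{-k/96}$, for some $t=\Omega(n^2)$ under sparse hiding and some $t=\Omega(n^2/\log^2n)$ under majority hiding.*

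*Proof.* **Sparse hiding.** Let $t=\lfloor Nhd/4\rfloor$. The depots of the named customers own at least $Nhd/2$ pairs, of which at least $Nhd/4$ were not queried. Given the answers, none of these is cheap with probability at most $e^{-h/(32\Delta)}=e^{-k/96}$.

**A short prefix rarely reveals a depot.** Under majority hiding, put
$$j=\lfloor1/(2048\eta^2)\rfloor,\qquad t=\lfloor jh/(16q)\rfloor=\Omega(n^2/\log^2n).$$
Let a query also reveal whether the pair is marked. Generate the live bits of each depot as a sequence. Assign the next bit to a port when the tree first queries a marked pair at that port. By exchangeability this preserves the distribution.

The relative entropy between the two laws of one bit is at most $16\eta^2$. By Pinsker's inequality, the two laws of the first $j$ bits are within total variation $1/16$. We may therefore give each depot an independent *leak* coin of probability $1/16$. Without a leak, its first $j$ bits come from a law that does not depend on whether it is open.

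**Few depots are exposed.** Call a depot *exposed* if it leaks or if more than $j$ of its bits are assigned. At most $h/8$ depots leak, except with probability $e^{-h/48}$. At most $jh/8$ queries are marked, except with probability $e^{-jh/48}$. Outside these events, at most $h/4$ depots are exposed.

Condition on the marks, the leak coins, the prefixes drawn without a leak, and all data of the exposed depots. These determine the tree's run and the exposed set. The remaining depots are still independently open with probability $1/(8\Delta)$. The tree succeeds only if $h/4$ specified ones are closed, which has probability at most $e^{-h/(32\Delta)}=e^{-k/96}$. □

## 3 Three families of hard instances

We turn the hidden pairs into costs. Each input entry depends on at most one pair. Certain arcs are *witnesses*, and a witness *names* one or two customers.

**Lemma 3.1.** *Each problem in Theorem 1.1 has a family of instances with the following property. On a good outcome, the witnesses used by any optimal solution name only stranded customers. In (a), at least $N^2/4$ witnesses are used, and different witnesses name different ordered pairs. In (b) and (c), every stranded customer is named. Parts (a) and (b) use sparse hiding, and part (c) uses majority hiding.*

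*Proof.* In each case we give a feasible solution and complementary potentials. Complementary slackness with these potentials then constrains every optimum.

**Flow.** Take a root $o$ and the following arcs, all of capacity $n^2$.

| Arc | Cost |
|---|---|
| root to feeder | $0$ |
| feeder to port | $0$ if cheap, otherwise $3$ |
| port to its depot | $0$ |
| depot to its customers | $0$ |
| root to customer | $2$ |

Every customer has demand $N$. Add a mirror copy with the same root and hidden pairs, with arcs reversed and demands negated. Pad to $n$ vertices with isolated ones. For all customers $v,w$, add a witness of capacity one and cost $3$ from the mirror of $v$ to $w$. It names $v$ and $w$.

Give a vertex of the first copy its distance from $o$ within that copy as its potential, and give its mirror the negative. A customer has potential $2$ if stranded and $0$ otherwise. A witness therefore has reduced cost $-1$ if both customers are stranded, and at least $1$ otherwise.

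Saturate the witnesses of negative reduced cost, and route the remaining demands along shortest paths through $o$. This flow is feasible and complementary. Hence every optimum uses exactly these witnesses.

**Transportation.** The rows are the feeders, with supply $2N^2$, and the depots, with supply $dN$. The columns are the ports, with demand $N$, the customers, with demand one, and dump columns that absorb the rest.

The cost is zero from a depot to its ports and customers, on cheap pairs, and into every dump column. Feeder–customer arcs cost one and are the witnesses. All other costs are two.

Give closed depots and their ports potential $3/2$, stranded customers potential $1$, and everything else potential zero. No column potential exceeds a row potential by more than the cost, so this is dual feasible.

Closed depots serve their ports. At an open depot, a feeder serves one port through a cheap pair. The depot serves its other ports and has $N$ units left for customers. Feeders serve the stranded customers, and the surplus goes to the dump. All these arcs are tight. The tight arcs into a stranded customer are exactly its witnesses, and no other witness is tight.

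**Matching.** Replace each depot by $d/2$ identical rows and keep the same cost rule. All supplies and demands are one. Dump columns bring the number of columns to $n/2$. Give the rows and non-live ports of closed depots potential $2$, stranded customers potential $1$, and everything else potential zero. This is again dual feasible.

Match the live ports to feeders through cheap pairs. A closed depot has at least $d/2$ non-live ports. Match its rows to some of these, and unused feeders to the others. An open depot has at most $(1-\eta)d/2$ non-live ports, so its rows suffice for these and for all its customers. Match stranded customers to unused feeders, and all remaining rows to the dump.

There are enough feeders, since at most $2N$ columns are not dumps. All chosen edges are tight, and the conclusion follows as for transportation. □

## 4 Nested covers

The cover is the algorithm's replacement for per-arc storage. Let $\ell$ be the least power of two that is at least $\log_2n$, and put
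$$R=4\ell,\qquad \rho_i=R^i\quad(0\le i\le L).$$
Section 5 fixes $L=O(\ell)$.

**Clusters and stages.** At each level $i$ there is a family of vertex sets, called *clusters*, with distinct identifiers. Clusters may overlap. A cluster below level $L$ has a *parent* at the next level that contains it. Initially each level has the single cluster $V$. A *membership* is a pair $(v,Q)$ with $v\in Q$.

The *stage* $i(e)$ of an arc is the lowest level at which some cluster contains both ends. Its *home* is the cluster of least identifier among those. One traversal of the memberships finds the stages and homes of all arcs at a given vertex.

**Minorities.** For $X\subseteq V$, the *minority* of $Q$ is the smaller of $Q\cap X$ and $Q\setminus X$, taking the first on a tie. Let $m_i(X)$ be the total size of the minorities at level $i$, and put $m_{-1}(X)=0$. Define
$$\operatorname{mov}(X)=\sum_{i=0}^L m_i(X)/\rho_i .$$
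If an arc of stage $i$ crosses $X$, then $m_i(X)\ge1$.

**Splits.** To *split level $i<L$ along $X$*, process each cluster $Q$ of that level with nonempty minority $Y$.

- Create a cluster with a new, larger identifier and the same parent. It contains $Y$ and every child of $Q$ that has more than half of its vertices in $Y$. It becomes the parent of those children.
- Shrink $Q$ to the union of $Q\setminus Y$ and its remaining children.

The split *lists* the minority memberships and all memberships of the new clusters. It is *admissible* if $m_{i-1}(X)\le m_i(X)/R$.

**Lemma 4.1.** *For any sequence of admissible splits, the following hold.*

1. *The values $m_i(X)$, summed over the splits of level $i$, total at most $2n\ell$. A split lists at most $3m_i(X)$ memberships.*
2. *Each level has at most $2n$ memberships.*
3. *A split of level $i$ changes stages only from $i$ to $i+1$, and only for arcs crossing $X$.*
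4. *An arc keeps its stage and home unless one of its ends occurs in a listed membership.*

*Proof.* Consider the potential $\sum_Q|Q|\log_2|Q|$ at level $i$, which starts at most $n\ell$. Separating $Q$ into $Y$ and $Q\setminus Y$ lowers it by at least $|Y|$. Keeping the children whole then adds at most $m_{i-1}(X)$ memberships, each raising it by at most $2\ell$. The net decrease is at least $m_i(X)/2$, which proves the first claim. The added memberships total at most $2n\ell/R\le n$, which proves the second.

Both resulting clusters are subsets of the old $Q$, and their parent is unchanged. Two vertices on the same side of $X$ stay together. This proves the third claim. An unlisted vertex neither gains nor loses a membership, which proves the fourth. □

## 5 The smoothed dual

An arc's stage determines its smoothing width. Raising the stage makes the arc less sensitive to the potentials, at the price of a larger smoothing error.

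### 5.1 The objective

Sections 5–8 assume a feasible *normalized* instance with polynomially bounded integer data. Lower capacities are zero, and upper capacities $u_e$ lie in $[1,U]$. A root is joined to every other vertex by two opposite arcs, and no optimal flow saturates these arcs.

The incidence matrix $B$ has $-1$ at tails and $+1$ at heads, and $b$ is the demand vector. Put $r=c-By$ and
$$F(y)=-b^Ty+\sum_eu_e(r_e)_-,\qquad \operatorname{gap}(y)=F(y)-F^*,\qquad F^*=\min F .$$
For every $0\le f\le u$, expansion gives
$$F(y)=(B^Tf-b)^Ty-c^Tf+\sum_e\big[f_e(r_e)_++(u_e-f_e)(r_e)_-\big].\tag{1}$$
For an integral optimal flow $f^*$, duality therefore gives
$$\operatorname{gap}(y)=\sum_e\big[f^*_e(r_e)_++(u_e-f^*_e)(r_e)_-\big].\tag{2}$$

In particular, $\operatorname{gap}(0)\le\Gamma_0:=\sum_eu_e|c_e|$. Every root arc has $(r_e)_-\le\operatorname{gap}(y)$, so all arcs satisfy $|r_e|\le3\|c\|_\infty+2\operatorname{gap}(y)$. Put $P=3\|c\|_\infty+2\ell\Gamma_0$, and let $L$ be least with $\rho_L>2nP$.

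### 5.2 Widths and trial flows

Put $\kappa=\lceil\sqrt\ell\rceil$ and $\delta=\ell^{-2}$. An arc has width $\omega_e=\ell^4\rho_{i(e)}$. Define
$$\psi_e=\frac{u_e\omega_e}{2\kappa}\Big(1+\frac{|r_e|}{\omega_e}\Big)^{-\kappa},\qquad z_e=\frac{u_e}2\Big(1+\frac{|r_e|}{\omega_e}\Big)^{-\kappa-1},$$
and set $\Psi=\sum_e\psi_e$ and $\Phi=F+\Psi$.

The trial flow $f_e$ equals $z_e$ for $r_e\ge0$, and $u_e-z_e$ otherwise. With the cover fixed, $\Phi$ is continuously differentiable and $\nabla\Phi=B^Tf-b$. Moreover,
$$z_e(\omega_e+|r_e|)=\kappa\psi_e,\qquad \Big|\frac{df_e}{dr_e}\Big|=\Big|\frac{dz_e}{dr_e}\Big|\le\frac{(\kappa+1)z_e}{\omega_e}.\tag{3}$$

**Recorded values.** Each cluster has an integer *anchor* $a_Q$, and each membership has an *offset* $o(v,Q)$. A *reset* sets $o(v,Q)=y_v-a_Q$. The *travel* of a membership is the total variation of $y_v-a_Q$ since its last reset. For $e=vw$ with home $Q$, put
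$$\bar r_e=c_e+o(v,Q)-o(w,Q).$$
Let $\bar z_e$ be $z_e$ evaluated at $\bar r_e$ and rounded down to a fixed dyadic grid with relative error at most $\delta/16$. This takes $O(\kappa\ell)$ bits. Let $\bar f_e$ be $\bar z_e$ if $\bar r_e\ge0$, and $u_e-\bar z_e$ otherwise. Put $\bar g=B^T\bar f-b$.

Suppose every travel at level $i$ is at most $11\ell\rho_i$. Then $|\bar r_e-r_e|\le22\omega_e/\ell^3$. Since $\kappa/\ell^3=o(\delta)$, (3) gives
$$|f_e-\bar f_e|\le\delta\bar z_e/4,\qquad z_e/2\le\bar z_e\le2z_e .\tag{4}$$

**The price of a higher stage.** Put
$$J=\big\lceil(n^4U\ell^4\rho_L)^{1/\kappa}\big\rceil,\qquad A=2\ell^4JR^{\kappa+1}=e^{O(\sqrt{\log n}\,\log\log n)} .$$

**Lemma 5.1.** *Under (4), raising an arc from stage $i$ to stage $i+1$ increases $\psi_e$ by at most $A\rho_i\bar z_e+n^{-3}$.*

*Proof.* Multiplying the width by $R$ multiplies $\psi_e$ by at most $R^{\kappa+1}\le n$. If $1+|r_e|/\omega_e\le J$, then (3) and (4) give $\psi_e\le2\ell^4J\rho_i\bar z_e$. Otherwise $\psi_e\le U\ell^4\rho_LJ^{-\kappa}\le n^{-4}$. □

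## 6 One attempt

An attempt receives an integer vector $y$ and a bound $\Gamma\in[n^3U,\Gamma_0]$ on its gap. It starts with the initial cover, zero anchors, and all offsets reset. Put
$$\mu=\frac{\Gamma}{An\ell^4},\qquad M=An\ell^7,\qquad M_1=M\ell^4 .$$
Let $\upsilon$ be the largest power of two that is at most $\Gamma/(AM\ell^2)$. The quantities $M$, $M_1$ and $\Gamma/\upsilon$ are all $n^{1+o(1)}$.

### 6.1 Blocks and samples

Keep a counter of vertex *insertions*, and the index of each vertex's latest insertion. Every vertex is inserted once at the start.

The binary expansion of the counter divides the insertion indices into dyadic intervals, called *blocks*, with at most one of each length. An arc belongs to the block containing the latest insertion of either end. During its lifetime a block can only lose arcs.

A block of length $2^j$ is *sampled* in the first round of its existence, and again in every round divisible by $2^j$. Sampling scans the rows and columns of its at most $2^j$ vertices. It keeps each arc of the block independently with probability
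$$p_e=\min\{1,\rho_{i(e)}\bar z_e/\upsilon\}.$$
A kept arc has weight $\hat z_e=\bar z_e/p_e$, and the others have $\hat z_e=0$. An arc that leaves a block is deleted from that block's sample.

Write $\bar g(X)=\sum_{v\in X}\bar g_v$. Write $\bar z(X)$ and $\hat z(X)$ for the sums over arcs crossing $X$ in either direction.

### 6.2 One round in execution order

1. *Sample* the blocks that are due.

2. *Find a cut.* Compute $X\subseteq V$ minimizing $\bar g(X)+\delta\hat z(X)$, by one maximum flow on the sample. If the minimum is zero, the round is *idle* and ends.

3. *Split, if $\hat z(X)<\mu\operatorname{mov}(X)$.* Choose $i$ maximizing $m_i(X)/\rho_i$, and split level $i$ along $X$. Maximality makes the split admissible. New clusters get anchor zero.

4. *Otherwise move.* Let $\lambda=\min\{\rho_i:m_i(X)>0\}$. Add $\lambda$ to $y_v$ for $v\in X$, and to the anchor of every cluster whose minority is $Q\setminus X$. Only minority memberships travel. Then *audit* each level $i$ with $m_i(X)>0$, independently with probability $\lambda/\rho_i$. An audit lists the minority memberships of its level.

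5. *Update the records.* Reset the listed memberships that still exist, and insert their vertices. Update $\bar g$ by scanning the rows and columns of these vertices under the old and new records.

By Lemma 4.1, an arc's recorded values change only when it leaves its block. Every round that is not idle lists at least one membership.

**Transcript and output.** Splits and audits are *events*. The *transcript* records, for each event, its round, level and type, the listed memberships with minorities identified, and the new offsets. Its *size* is the number of listed memberships.

The attempt draws an independent uniform $t_0\in\{1,\dots,M_1\}$, and returns the vector $y$ held at the start of round $t_0$. It aborts and returns its initial vector in any of these cases:

- the transcript size exceeds $M$;
- a block's sample exceeds $6\Gamma/\upsilon$ arcs;
- Step 3 selects level $L$.

**Lemma 6.1.** *Suppose a row and column of the instance can be produced in $\widetilde O(n)$ time and memory. On every tape, an attempt uses $n^{2+o(1)}$ time and $n^{1+o(1)}$ memory.*

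*Proof.* There are $O(n\ell)$ memberships and $O(\ell)$ blocks, each with $n^{1+o(1)}$ sampled arcs. Potentials and offsets remain polynomially bounded, since there are at most $M_1$ moves of length at most $\rho_L$. Apart from scans, a round costs $n^{1+o(1)}$.

There are $O(M)$ insertions, so blocks of length $2^j$ are sampled $O(M_1/2^j)$ times. Sampling and Step 5 together scan $O(\ell M_1)$ rows and columns, at $\widetilde O(n)$ each. □

### 6.3 The reference run

Call a round *valid* if it and all earlier rounds satisfy the following just before Step 2.

- (V1) Every travel at level $i$ is at most $10\ell\rho_i$.
- (V2) $\Phi-F^*\le\ell\Gamma$.
- (V3) The transcript has size at most $M$.
- (V4) No sample exceeds its cap.

The *reference run* executes $M_1$ rounds, but freezes at the first invalid one. It is used only in the analysis. Since $\lambda\le\rho_i$ at every level that travels, (4) holds throughout a valid move.

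**The top level is never selected.** In a valid round, $|r_e|\le P$ and $\psi_e\le P$. If $\omega_e\ge\kappa P$, then $\psi_e\ge\omega_e/(6\kappa)$. Hence $\omega_e\le6\kappa P$, and $\rho_{i(e)}\le P$ for every arc.

In a round that is not idle, $X$ is nontrivial, so some arc crosses it. Thus $\max_i m_i(X)/\rho_i\ge1/P$, whereas $m_L(X)/\rho_L\le2n/\rho_L<1/P$. The attempt and the reference run therefore agree on valid rounds.

## 7 Errors of the adaptive sample

### 7.1 Underestimates

For an event at level $i$ with cut $X$, its *true mass* and *sampled mass* are
$$\rho_i\sum_{e\text{ crosses }X,\ i(e)=i}\bar z_e\qquad\text{and}\qquad \rho_i\sum_{e\text{ crosses }X,\ i(e)=i}\hat z_e ,$$
evaluated before the round changes any record.

**Lemma 7.1.** *Fix a number of rounds. Let $Z$ and $\hat Z$ be the total true and sampled masses of the splits in that prefix of the reference run. Then*
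$$\mathbb EZ\le2\,\mathbb E\hat Z+O\big(\Gamma/(A\ell)\big).$$
*The same holds for the audits.*

*Proof.* Draw in advance an independent uniform number for each round and arc, to be used if that arc is sampled in that round. There are $\exp(O(M\ell))$ possible transcripts, because each has size $O(M)$ and polynomially bounded entries.

**A fixed transcript.** A transcript $\mathcal T$ determines the covers, offsets, blocks, sampling rounds, and probabilities. It also determines which arcs contribute to each event. It therefore defines a number $Z_{\mathcal T}$ and a function $\hat Z_{\mathcal T}$ of the predrawn numbers, whether or not those numbers produce $\mathcal T$.

An arc contributes to at most one event per round. When it does, one of its ends is listed, so it is sampled afresh before it contributes again. No predrawn number is therefore used twice in $\hat Z_{\mathcal T}$.

Each term of $\hat Z_{\mathcal T}$ is either equal to its true value or is $\upsilon$ times an independent Bernoulli variable with the matching mean. A Bernoulli variable $I$ of mean $p$ satisfies $\mathbb Ee^{-I}\le e^{-p/2}$. Hence
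$$\mathbb E\exp\big((Z_{\mathcal T}/2-\hat Z_{\mathcal T})/\upsilon\big)\le1 .$$

**The actual transcript.** Its exponential is at most the sum over all $\mathcal T$. Jensen's inequality gives $\mathbb E[Z/2-\hat Z]=O(\upsilon M\ell)=O(\Gamma/(A\ell))$. □

### 7.2 Overestimates

Fix a minimizer $y^*$ of $F$, with reduced costs $r^*$. For a block $\mathcal B$, put
$$\nu(\mathcal B)=\sum_{e\in\mathcal B}\bar z_e\big(|r_e^*|+|\bar r_e|+\omega_e\big).$$
Define $\hat\nu(\mathcal B)$ in the same way with $\hat z_e$ in place of $\bar z_e$. The block is *inflated* if $\hat\nu(\mathcal B)>\nu(\mathcal B)/\delta$. The algorithm cannot test this condition.

**Lemma 7.2.** *In a valid idle round with no inflated block,*
$$\operatorname{gap}(y)\le\frac{6\kappa}{6\kappa+1}(\Phi-F^*).$$

*Proof.* Apply (1) with the flow $\bar f$, at $y$ and at $y^*$. At $y$, the bracket of arc $e$ is at most $2z_e|r_e|\le2\kappa\psi_e$, by (3) and (4). At $y^*$ it is at least $\bar z_e|r_e^*|$. Also $\bar z_e(|\bar r_e|+\omega_e)\le4\kappa\psi_e$. Subtracting the two identities gives
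$$\bar g^T(y-y^*)\ge\operatorname{gap}(y)-6\kappa\Psi+\sum_{\mathcal B}\nu(\mathcal B).$$

In an idle round, $-\bar g(X)\le\delta\hat z(X)$ for every $X$. Integrate this over the level sets of $y^*-y$, using $\bar g(V)=0$:
$$\bar g^T(y-y^*)\le\delta\sum_e\hat z_e|r_e-r_e^*|\le\delta\sum_{\mathcal B}\hat\nu(\mathcal B)\le\sum_{\mathcal B}\nu(\mathcal B).$$
Thus $\operatorname{gap}(y)\le6\kappa\Psi$. Since $\Phi-F^*=\operatorname{gap}(y)+\Psi$, the claim follows. □

**Lemma 7.3.** *The expected number of valid rounds with an inflated block is $O(M_1/\ell)$.*

*Proof.* A sample of a block of length $2^j$ is used for at most $2^j$ rounds. Call the sample *unlucky* if $\hat\nu>\nu/(2\delta)$ when it is drawn.

**Unlucky samples.** Given the preceding history, a fresh sample has $\mathbb E\hat\nu=\nu$. It is therefore unlucky with probability at most $2\delta$. There are $O(M_1/2^j)$ samples at each of $O(\ell)$ lengths. Unlucky samples are thus in use for $O(\delta\ell M_1)=O(M_1/\ell)$ rounds in expectation.

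**Other samples.** Between samplings, $\hat\nu$ can only decrease. If the block becomes inflated under a sample that was not unlucky, then $\nu$ has halved since that sample was drawn.

Now $\nu(\mathcal B)$ is nonincreasing over the whole lifetime of $\mathcal B$. Its nonzero values lie between $n^{-O(\kappa)}$ and $n^{O(1)}$. Each block can therefore halve only $O(\kappa\ell)$ times. Only $O(M/2^j)$ blocks of length $2^j$ are ever created. This case accounts for $O(\kappa\ell^2M)=O(M_1/\ell)$ rounds. □

## 8 Progress of a stopped attempt

Splits raise the smoothed objective by a small total amount. Moves lower it enough to pay for their audits. Most rounds must then be idle, and Lemma 7.2 converts an idle round into progress.

**Lemma 8.1.** *After any fixed number of rounds, the reference run satisfies*
$$\mathbb E[\Phi-F^*]\le(1+O(1/\ell))\,\Gamma .$$
*All $M_1$ rounds are valid with probability $1-O(1/\ell)$.*

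*Proof.* Initially $\Psi\le n^2U\ell^4\le\Gamma/\ell$.

**Splits.** The rule in Step 3 gives $\rho_i\hat z(X)\le\mu(L+1)m_i(X)$. By Lemma 4.1, the sampled masses of all splits total $O(\mu n\ell^3)=O(\Gamma/(A\ell))$. By Lemma 7.1, their true masses obey the same bound in expectation. There are at most $n^2L$ stage increases. Lemma 5.1 now bounds the expected total increase of $\Phi$ by $O(\Gamma/\ell)$.

**Moves.** By (4) and Step 2, a move changes $\Phi$ by at most
$$\lambda\bar g(X)+\tfrac\delta4\lambda\bar z(X)\le-\delta\lambda\hat z(X)+\tfrac\delta4\lambda\bar z(X).$$
Given the move, its audits have expected true mass $\lambda\bar z(X)$ and expected sampled mass $\lambda\hat z(X)$. Let $\hat Z$ be the total sampled mass of the audits. Summing over rounds and applying Lemma 7.1 gives
$$\mathbb E[\Phi-F^*]+\tfrac\delta2\,\mathbb E\hat Z\le(1+O(1/\ell))\,\Gamma.\tag{5}$$
This proves the first claim.

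**Condition (V2).** The run keeps the value of $\Phi$ at which it freezes, and $\Phi\ge F^*$. By (5) and Markov's inequality, it freezes on (V2) with probability $O(1/\ell)$.

**Condition (V3).** The audits of a move list $\lambda\operatorname{mov}(X)\le\lambda\hat z(X)/\mu$ memberships in expectation. By (5), all audits list at most $4\Gamma/(\delta\mu)=4M/\ell$ in expectation. Splits list $O(n\ell^2)$. The size exceeds $M$ with probability $O(1/\ell)$.

**Condition (V1).** When a level-$i$ membership travels $\lambda$, it is reset with conditional probability $\lambda/\rho_i$. From a fixed starting round, the no-reset indicator times $\exp(\text{travel}/\rho_i)$ is therefore a supermartingale. Travel $10\ell\rho_i$ without a reset has probability at most $e^{-10\ell}\le n^{-10}$. There are at most $n^4$ choices of vertex, cluster identifier, and starting round.

**Condition (V4).** Under (V1) and (V2), the expected size of a sample is at most
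$$\sum_e\rho_{i(e)}\bar z_e/\upsilon\le2\kappa\Psi/(\ell^4\upsilon)\le\Gamma/\upsilon .$$
By Chernoff's bound, it exceeds its cap with probability at most $2^{-n}$. □

**Lemma 8.2.** *With probability at least $1/(16\kappa)$, an attempt returns a vector whose gap is at most $(1-1/(16\kappa))\Gamma$.*

*Proof.* At most $M+1$ valid rounds are not idle. By Lemmas 7.3 and 8.1, round $t_0$ is valid, idle, and free of inflated blocks with probability $1-O(1/\ell)$.

Let $G$ be the minimum of $\Gamma$ and the returned gap. Since $t_0$ is independent of the reference run, Lemmas 7.2 and 8.1 give
$$\mathbb EG\le\frac{6\kappa}{6\kappa+1}(1+O(1/\ell))\Gamma+O(\Gamma/\ell)\le\Big(1-\frac1{8\kappa}\Big)\Gamma,$$
where we used $\kappa=o(\ell)$. Markov's inequality completes the proof. □

## 9 Initialization and exact output

A near-optimal dual fixes the flow on every arc that is not nearly tight. We perturb the costs so that only $2n$ arcs remain undecided.

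### 9.1 Normalization and perturbation

Report inconsistent capacity bounds or a nonzero total demand at once. One scan shifts the lower capacities into the demands. Loops and arcs of zero width are decided separately whenever they are read.

Add a root of demand zero, and from now on count it in $n$. Join it to every other vertex in both directions, with cost $n(1+\|c\|_\infty)$ and capacity $1+\|b\|_1+\|u\|_1$. Write $c^0$ for the resulting cost vector, and $U$ for the largest capacity.

This instance is feasible. If the root arcs have positive costs, an optimal flow never uses both root arcs at a vertex, so it saturates neither.

Choose a power of two $\Pi$ with $n^5\le\Pi<2n^5$. Let $\pi_e\in\{0,\dots,\Pi-1\}$ be uniform and $2n$-wise independent, given by a random polynomial of degree less than $2n$ over $\mathbb F_\Pi$. Its seed takes $O(n)$ words. Multipoint evaluation produces a row and column in $\widetilde O(n)$ time. Put
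$$\Gamma_{\rm end}=n^3U,\qquad \Xi=2n\Gamma_{\rm end},\qquad c_e=\Xi\,(4n\Pi c^0_e+\pi_e).$$
The attempts use these costs $c$. Call an arc *undecided* at $y$ if $|r_e|\le\Gamma_{\rm end}$.

**Lemma 9.1.** *Except with probability $(2/n)^n$, every $y$ has at most $2n$ undecided arcs.*

*Proof.* A simple undirected cycle of undecided arcs has signed cost of magnitude at most $n\Gamma_{\rm end}<\Xi$. That cost is a multiple of $\Xi$, so it is zero.

If more than $2n$ arcs are undecided, take a spanning forest of them and $n$ further ones. The perturbations on the forest determine those on the further arcs. There are at most $(2n^4)^n$ such choices, and each is consistent with probability at most $\Pi^{-n}$. □

### 9.2 An integral flow and an integer dual

**Lemma 9.2.** *Suppose $\operatorname{gap}(y)\le\Gamma_{\rm end}$ and at most $2n$ arcs are undecided. Then an optimal flow and integer dual for the original instance, or a violated cut, can be found in $\widetilde O(n^2)$ time and $n^{1+o(1)}$ memory.*

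*Proof.* **The flow.** By (2), an integral optimum for $c$ is zero where $r_e>\Gamma_{\rm end}$ and saturated where $r_e<-\Gamma_{\rm end}$. Fix those values, and compute the remaining demands in one scan. They can be met on the undecided arcs. One sparse maximum flow gives an integral feasible completion $f$, whose values can be regenerated row by row.

**The dual.** Put $y'=y/(4n\Pi\Xi)$. Under the costs $c^0$ and potentials $y'$, every residual arc of $f$ has reduced cost at least $-1/(2n)$.

The $n$ fractional parts of $y'$ leave an empty interval of length at least $1/n$ on the unit circle. Choose a shift $\alpha$ that moves the midpoint of this interval to an integer.

Suppose $\lfloor y'+\alpha\rfloor$ violated a residual arc $vw$ of integer cost $\gamma$. Then $(y'_v+\alpha+\gamma,\ y'_w+\alpha]$ would contain an integer. It would have length at least $1/n$, contradicting the reduced-cost bound. So the rounded vector certifies that $f$ is optimal for $c^0$.

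**Removing the root.** If no root arc carries flow, restrict $f$ and the dual to the original graph.

Otherwise, let $X$ be the set reachable through original residual arcs from the vertices that send flow to the root. It contains no vertex that receives flow from the root. Such a vertex would close a negative residual cycle through two reversed root arcs.

All original arcs leaving $X$ are saturated, all entering $X$ are empty, and $X$ still sends flow to the root. Thus $X$ is a violated cut. Breadth-first search finds it with one scan per vertex. □

## 10 Proofs of the main results

*Proof of Theorem 1.1.* We may assume $T\le n^4$. Run the algorithm on the random instance of Lemma 3.1. Fix the random bits of every step so that, with probability at least $1/3$, the outcome is good and the output is optimal.

Divide time into $\lceil T/t\rceil$ intervals of at most $t$ steps, with $t$ from Lemma 2.2. An interval and a starting configuration define a decision tree of depth at most $t$. Let it name the first $k$ distinct customers named by the witnesses it writes, completing the list arbitrarily if there are fewer.

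The probability that any of these trees names only stranded customers is at most
$$n^4\,2^S\cdot3e^{-500S/96}<1/3 .$$
Hence some good outcome has a correct run in which every interval names fewer than $k$ customers.

In (a), every interval then writes fewer than $k^2$ witnesses, so $\lceil T/t\rceil\ge N^2/(4k^2)$. In (b) and (c), $\lceil T/t\rceil\ge N_c/(2k)$. Each right-hand side is at least two, so removing the ceiling loses at most a factor of two. With $t=\Omega(n^2)$, this proves (a) and (b).

In (c), $d=\Omega(n/(S\log n))$, and therefore
$$N_c/k=\Omega\big(\sqrt{d\log n}\big)=\Omega\big(\sqrt{n/S}\big).$$
With $t=\Omega(n^2/\log^2n)$, this gives $T^2S=\Omega(n^5/\log^4n)$. □

*Proof of Theorem 1.2.* Normalize and perturb as in Section 9.1. Start from $y=0$ and $\Gamma=\Gamma_0$.

While $\Gamma>\Gamma_{\rm end}$, run $O(\kappa\log n)$ independent attempts from $y$, one after another. Evaluate $F$ at each returned vector by a scan, keep the best, and multiply $\Gamma$ by $1-1/(16\kappa)$. By Lemma 8.2, the invariant $\operatorname{gap}(y)\le\Gamma$ fails in a given phase with probability at most $n^{-c_0-2}$.

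There are $O(\kappa\log n)$ phases. Lemma 6.1 bounds their time by $n^{2+o(1)}$ and their memory by $n^{1+o(1)}$, on every tape.

Finish by Lemmas 9.1 and 9.2. Return FAIL if more than $2n$ arcs are undecided or no completion exists. Before writing anything, use one scan to check feasibility and complementary slackness, or the cut inequality, on the original data. Return FAIL if the check fails. Otherwise write the answer in a last scan. The total failure probability is at most $n^{-c_0}$. □

*Proof of Corollary 1.3.* Transportation and matching are flow problems with capacities larger than the total supply, so Theorem 1.2 applies to all three. If $S\le n^{1-\epsilon}$ for a fixed $\epsilon>0$, Theorem 1.1 gives $T\ge n^{2+\epsilon/2-o(1)}$ in each case. □

## References

[Abr90] K. Abrahamson. A time-space tradeoff for Boolean matrix multiplication. In *FOCS*, 1990.

[AJJ+22] S. Assadi, A. Jambulapati, Y. Jin, A. Sidford, and K. Tian. Semi-streaming bipartite matching in fewer passes and optimal space. In *SODA*, 2022.

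[BC82] A. Borodin and S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM Journal on Computing*, 11(2), 1982.

[BJWY22] O. Ben-Eliezer, R. Jayaram, D. P. Woodruff, and E. Yogev. A framework for adversarially robust streaming algorithms. *Journal of the ACM*, 69(2), 2022.

[BPS20] A. Bernstein, M. Probst Gutenberg, and T. Saranurak. Deterministic decremental reachability, SCC, and shortest paths via directed expanders and congestion balancing. In *FOCS*, 2020.

[BS80] J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1(4), 1980.

[Chu21] J. Chuzhoy. Decremental all-pairs shortest paths in deterministic near-linear time. In *STOC*, 2021.

[HJS26] B. Haeupler, Y. Jiang, and T. Saranurak. Combinatorial minimum cost flow in almost-linear time on dense graphs. arXiv:2610.32556, 2026.

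[KŠdW07] H. Klauck, R. Špalek, and R. de Wolf. Quantum and classical strong direct product theorems and optimal time-space tradeoffs. *SIAM Journal on Computing*, 36(5), 2007.

[Ste26] A. Stepin. Dense minimum-cost flow in $\ddot O(n^2\log n)$ word operations. Manuscript, November 2026.

[vdBCK+24] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, S. Meierhans, M. Probst Gutenberg, and S. Sachdeva. Almost-linear time algorithms for decremental graphs: Min-cost flow from duality. In *FOCS*, 2024.

[vdBCP+23] J. van den Brand, L. Chen, R. Peng, R. Kyng, Y. P. Liu, M. Probst Gutenberg, S. Sachdeva, and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. In *FOCS*, 2023. arXiv:2309.16629.

[vdBLL+21] J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song, and D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. In *STOC*, 2021. arXiv:2101.05719.

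[vdBSW26] J. van den Brand, Z. Song, and A. Weng. Computing flows in subquadratic space. arXiv:2605.09547, 2026.

[Wic26] A. Wice. Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496, 2026.

## A Table of symbols

| Symbol | Meaning |
|---|---|
| $T,S$ | Time and memory in bits |
| $h,d,\Delta$ | Number of depots, ports per depot, and depots per customer |
| $k,N_c$ | Customers named by one decision tree, and all customers |
| $\ell,R,\rho_i,L$ | Rounded logarithm, scale ratio, scale of level $i$, and top level |
| $m_i(X),\operatorname{mov}(X)$ | Minority count at level $i$, and its scaled sum |
| $\omega_e,\psi_e,z_e$ | Width, smoothing error, and flow margin of an arc |
| $F,\Psi,\Phi$ | Dual objective, total smoothing error, and their sum |
| $\bar r,\bar z,\bar f,\bar g$ | Values computed from recorded offsets |
| $\hat z$ | Sample weights |
| $\kappa,\delta$ | Smoothing exponent and cut tolerance |
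| $A$ | Price factor for raising a stage |
| $\Gamma,\mu,\upsilon$ | Gap bound, split threshold, and sampling unit |
| $M,M_1$ | Transcript cap and round count |
| $\nu,\hat\nu$ | True and sampled weight of a block against the optimum |
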